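\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbO}{\mathbb{O}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rc}{r_{\mathrm{cca}}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[High-dimensional Limits of Orthogonal CCA]{Exact High-dimensional Limits of Orthogonal Canonical Correlation Analysis for Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Orthogonal canonical correlation analysis (OCCA) is often preferred to CCA on the ground that orthonormal weights resist noise. We examine this claim for two Gaussian views whose dimensions are fractions $c_1,c_2$ of the sample size $q$, with $c_1+c_2<1$, $o(q)$ correlated directions and $k=o(q)$ extracted features. For well-conditioned covariances with limiting spectra, no outliers, and signal directions that share a spectral measure, we find the exact limit of the joint range of training and test traces, and hence of the global OCCA optimum. For arbitrary covariances, OCCA learns nothing when all canonical correlations are below the CCA threshold. Strong components, however, move the threshold for the weaker ones. We compute this threshold for identity covariances, fixed $k$ and finitely many signals. When the $k$ leading correlations have mean close to one, it approaches $(4c_1c_2)^{1/4}$. This value beats the CCA threshold exactly when $(1-c_1)(1-c_2)<1/4$, and the gain can be arbitrarily large. Finally, in a Gaussian regression model with $k\to\infty$ responses and nearly as many features as samples, the test correlation of OCCA is of order $\sqrt{(q-n+k)/n}$, where $n$ is the number of features, against at most $\sqrt{(q-n+1)/n}$ for CCA.
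\end{abstract}

\maketitle

\section{Introduction}

Canonical correlation analysis (CCA) \cite{hot} extracts from two data sets linear features that are as correlated as possible. Orthogonal CCA (OCCA) \cite{cg} maximizes a trace correlation over weight matrices with orthonormal columns. Zhang, Wang, Bai and Li \cite{zwbl} made this nonconvex problem practical with a self-consistent-field iteration.

One of their motivations is a belief common in work on orthogonal dimension reduction, namely that orthogonality protects against noise. Their multi-label experiments show an uneven benefit. On the data set \emph{birds}, whose training set has about as many samples as features, average precision rises from $0.31$ with CCA to $0.55$ with OCCA. On the other four data sets it rises by at most $0.02$. We know of no theory that says when the constraint improves the learned features.

The corresponding questions for CCA are answered by random matrix theory, because CCA is an eigenvalue problem. OCCA has two matrix constraints and no spectral solution. Our goal is to determine its global maximizers in high dimensions nevertheless. We find that orthogonality cannot rescue a signal in which every component is too weak for CCA. It does force weak components to share the scale chosen by strong ones, and this can either help or hurt.

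\vskip 1mm
\noindent\textbf{Contributions.}
All results concern two Gaussian views and maximizers that are global or nearly so. In the first three, the dimensions are fractions $c_1,c_2$ of the sample size $q$, with $c_1+c_2<1$, and both $k$ and the number of correlated directions are $o(q)$.
\begin{itemize}
\item Under the spectral assumption (S) of Section~\ref{sec:limit}, the joint range of training and test traces over all orthonormal weights is asymptotically a Minkowski sum of explicit sets, one for each canonical correlation (Theorem~\ref{thm:limit}). This gives the limit of OCCA, and of any other continuous criterion in the same normalized traces.

\item For arbitrary covariances, the test correlation of OCCA vanishes when the largest canonical correlation is at most the CCA threshold. Under (S), with $k$ and the signals fixed, it is positive above that threshold (Theorem~\ref{thm:first}).

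\item For identity covariances, with $k$ and the signals fixed, a problem about two discs in the plane gives the threshold for each component (Theorem~\ref{thm:weak}). OCCA can recover components that CCA misses, and it can miss components that CCA recovers. Corollaries~\ref{cor:strong} and~\ref{cor:small} give closed forms in two limiting regimes.

\item In a regression model with $n$ features, $k\to\infty$ responses, $n\le q$, and $q-n+k$ at most a small multiple of $n$, the test correlation of OCCA is of order $\sqrt{(q-n+k)/n}$ (Theorem~\ref{thm:peak}). Here $k$ may be proportional to $n$, and the collapse of CCA at $q=n$ then does not occur for OCCA.
\end{itemize}

\noindent\textbf{Paper organization.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:limit} proves the limit theorem, and Section~\ref{sec:thresholds} derives the thresholds from it. Section~\ref{sec:peak} treats the case $q\approx n$. Section~\ref{sec:conclusion} concludes.

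\vskip 1mm
\noindent\textbf{Notation.}
$\bbO^{n\times k}$ is the set of real $n\times k$ matrices with orthonormal columns, which we call frames. We write $|x|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $e_j$ for coordinate vectors. An event holds w.h.p.\ if its probability tends to one as $q\to\infty$. Limits of random quantities are in probability.

\section{Related Work}\label{sec:related}

\subsection{CCA in High Dimensions}
Put
\[
\rho_+=\sqrt{c_1(1-c_2)}+\sqrt{c_2(1-c_1)},\qquad
\rc=\Big(\frac{c_1c_2}{(1-c_1)(1-c_2)}\Big)^{1/4}.
\]
The sample canonical correlations of independent Gaussian views fill an interval with upper end $\rho_+$ \cite{wac}. Bao, Hu, Pan and Zhou \cite{bhpz} proved that, in the finite-rank case, a population canonical correlation produces an outlier exactly when it exceeds $\rc$. Bykhovskaya and Gorin \cite{bg} computed the errors of the sample canonical variates.

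For one signal and known identity covariances, Du, Hu and Lepsveridze \cite{dhl} showed that the information-theoretic threshold is the smaller number $(c_1c_2)^{1/4}$, and attained it by a spectral method. Explicit ridge penalties are analyzed in \cite{ridge}. These works do not treat OCCA.

\subsection{Orthogonal CCA and Random Projections}
The analysis in \cite{zwbl} is deterministic and concerns convergence of an algorithm. When one weight matrix is square, OCCA is an unbalanced Procrustes problem with a free scale. With a fixed scale that problem is NP-hard \cite{shu}.

Our limit theorem is related to the convergence of matrix ranges of random matrices \cite{gs}, and to the study of the low-dimensional projections that a Gaussian cloud can have \cite{mz}. Its outer bound uses Gordon's comparison theorem \cite{gor,toh}. Its inner bound uses Gaussian conditioning, as in \cite{bol}, to build a finite piece of Voiculescu's Fock space model \cite{vdn}. The pairing argument in the proof of Theorem~\ref{thm:first} comes from the theory of higher-rank numerical ranges \cite{ckz}.

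\section{The Limit of Orthogonal CCA}\label{sec:limit}

\subsection{Problem Formulation}
The data are $S_i\in\bbR^{n_i\times q}$, $i=1,2$. Sections~\ref{sec:limit} and~\ref{sec:thresholds} use the following model.

\begin{itemize}
\item[(G)] $S_i=\Sigma_i^{1/2}Z_i$ with $\Sigma_i\succ0$. The $q$ pairs of columns of $(Z_1,Z_2)$ are independent centered Gaussian vectors. They have identity covariance within each view and cross-covariance $U_1\diag(r_1,\dots,r_J)U_2^{\T}$, where $U_i\in\bbO^{n_i\times J}$ and $1\ge r_1\ge\dots\ge r_J\ge0$. Moreover $n_i/q\to c_i>0$, $c_1+c_2<1$, and $1\le J,k=o(q)$.
\end{itemize}

The $r_j$ are the population canonical correlations, and we set $r_j=0$ for $j>J$. Let $C_{ij}=S_iS_j^{\T}/q$ and $\Sigma_{12}=\mathbb{E}C_{12}$. The training and test correlations of weights $X_i\in\bbR^{n_i\times k}$ are
\begin{align*}
\widehat f(X_1,X_2)&=\frac{\tr(X_1^{\T}C_{12}X_2)}{\sqrt{\tr(X_1^{\T}C_{11}X_1)\tr(X_2^{\T}C_{22}X_2)}},\\
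f(X_1,X_2)&=\frac{\tr(X_1^{\T}\Sigma_{12}X_2)}{\sqrt{\tr(X_1^{\T}\Sigma_1X_1)\tr(X_2^{\T}\Sigma_2X_2)}}.
\end{align*}
OCCA maximizes $\widehat f$ over $X_i\in\bbO^{n_i\times k}$. CCA maximizes it subject to $X_i^{\T}C_{ii}X_i=I_k$. A \emph{near-maximizer} is a feasible pair whose value falls short of the maximum by an amount tending to zero.

OCCA depends on $\Sigma_i$, so an exact limit requires an assumption on it.

\begin{itemize}
\item[(S)] The empirical spectral distribution of $\Sigma_i$ converges to a measure $\nu_i$ with compact support in $(0,\infty)$. The largest distance from an eigenvalue to this support tends to zero. There is a probability measure $\pi_i$ such that $\|U_i^{\T}g(\Sigma_i)U_i-(\int g\,d\pi_i)I_J\|_2\to0$ for every continuous $g$.
\end{itemize}

The last condition holds, for example, with $\pi_i=\nu_i$ for typical uniformly random $U_i$. All of (S) holds for \emph{white} views, meaning $\Sigma_i=I$.

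We track the six matrices
\begin{equation}\label{eq:six}
\begin{gathered}
X_1^{\T}C_{11}X_1,\quad X_2^{\T}C_{22}X_2,\quad X_1^{\T}C_{12}X_2,\\
X_1^{\T}\Sigma_1X_1,\quad X_2^{\T}\Sigma_2X_2,\quad X_1^{\T}\Sigma_{12}X_2 .
\end{gathered}
\end{equation}
For unit vectors $x_1,x_2$ these are six numbers $(v_1,v_2,w,\sigma_1^2,\sigma_2^2,\gamma)$, which we call the \emph{profile} of the pair. Its \emph{signal coordinates} are $b_i=U_i^{\T}\Sigma_i^{1/2}x_i$, so that $\gamma=\sum_l r_lb_{1l}b_{2l}$.

\subsection{The Limit Theorem}
Let $\cK_i$ be the closure of the set of nonnegative triples $(\beta,\sigma,\varepsilon)$ for which there are functions $\phi,\psi\ge0$ of the spectral variable $\theta$ with
\begin{equation}\label{eq:K}
\begin{gathered}
\int\phi^2d\pi_i+\int\psi^2d\nu_i=1,\qquad
\sigma^2=\int\theta\phi^2d\pi_i+\int\theta\psi^2d\nu_i,\\
\beta\le\int\sqrt\theta\,\phi\,d\pi_i,\qquad
\varepsilon\le\sqrt{c_i}\int\sqrt\theta\,\psi\,d\nu_i .
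\end{gathered}
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\varepsilon^2\le c_i(\sigma^2-\beta^2)\quad\text{on }\cK_i.
\end{equation}
For white views, $\cK_i$ is described by $\sigma=1$ and \eqref{eq:CS}.

A \emph{configuration} at level $r\in[0,1]$ consists of triples $(\beta_i,\sigma_i,\varepsilon_i)\in\cK_i$ and vectors $F_1,F_2,T_1,T_2\in\bbR^4$ such that
\begin{equation}\label{eq:config}
|F_i|=\sigma_i,\qquad |\ip{F_1}{F_2}|\le r\beta_1\beta_2,\qquad |T_i-F_i|\le\varepsilon_i .
\end{equation}
Its profile has $v_i=|T_i|^2$, $w=\ip{T_1}{T_2}$ and $\gamma=\ip{F_1}{F_2}$. Let $\cP(r)\subset\bbR^6$ be the compact set of these profiles. One may think of $F_i$ as a feature on fresh data, of $T_i$ as the same feature on training data, and of $\varepsilon_i$ as the room for overfitting.

\begin{theorem}\label{thm:limit}
Assume {\rm(G)} and {\rm(S)}, and let $\delta>0$.
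\begin{itemize}
\item[(i)] W.h.p.\ the following holds for all $j$ and all unit vectors $x_1,x_2$ such that $b_{1l}=0$ for $l<j$. Their profile is within $\delta$ of that of a configuration at level $r_j$ with $\big|\beta_i-|b_i|\big|\le\delta$.
\item[(ii)] Choose any deterministic $p_j\in\cP(r_j)$, $j\le k$. W.h.p.\ there are $X_i\in\bbO^{n_i\times k}$ for which the matrices \eqref{eq:six} are within $\delta$, in spectral norm, of the diagonal matrices whose $j$th entries form $p_j$.
\item[(iii)] Let $\mathcal R\subset\bbR^6$ be the range of the traces of \eqref{eq:six} over $X_i\in\bbO^{n_i\times k}$. The Hausdorff distance between $k^{-1}\mathcal R$ and $k^{-1}\big(\cP(r_1)+\dots+\cP(r_k)\big)$ tends to zero. In particular, the OCCA optimum differs by a vanishing amount from
\begin{equation}\label{eq:limit}
\rho_*=\max_{p_j\in\cP(r_j)}\ \frac{\sum_{j\le k}w_j}{\sqrt{\sum_{j\le k}v_{1j}\,\sum_{j\le k}v_{2j}}}.
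\end{equation}
\end{itemize}
\end{theorem}

Part (iii) follows from the other two. Given $X_1,X_2$, choose $O\in\bbO^{k\times k}$ so that $U_1^{\T}\Sigma_1^{1/2}X_1O$ is lower triangular. Replacing both $X_i$ by $X_iO$ preserves the six traces, and (i) then applies to the $j$th pair of columns. We call this the \emph{triangular rotation}. The opposite inclusion is (ii). The denominators cause no difficulty, since $|T_i|\ge(1-\sqrt{c_i})\sigma_i$ by \eqref{eq:CS}.

We say that \emph{the signal is fixed} if $k$, $J$ and the $r_j$ do not depend on $q$. In that case compactness also determines the test correlation of a near-maximizer. It approaches the set of values of $\sum_j\gamma_j/(\sum_j\sigma_{1j}^2\sum_j\sigma_{2j}^2)^{1/2}$ at the maximizers of \eqref{eq:limit}.

\subsection{Reduction to Step Spectra}
Configurations are stable in the following sense. Suppose that $(\sigma_1,\sigma_2,\gamma,\varepsilon_1,\varepsilon_2)$ changes slightly within a bounded set, keeping $|\gamma|\le\sigma_1\sigma_2$. Then $F_i$ and $T_i$ can follow with uniformly small changes: take $F_1,F_2$ to be the columns of the square root of their Gram matrix, in a fixed plane, and shorten $T_i-F_i$ if necessary. Hence $\cP(r)$ depends continuously on $\cK_1,\cK_2$, uniformly in $r$.

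The hypothesis of (i) implies $|\gamma|\le r_j|b_1||b_2|$. By stability, it therefore suffices to prove (i) for all unit vectors, with level $1$ in place of $r_j$.

Drop the index $i$. Cover a neighborhood of the support of $\nu$ by finitely many disjoint intervals of length at most $\eta$. Choose them with positive masses $\nu_s$ and with endpoints that are not atoms of $\nu$ or $\pi$. Let $\pi_s$ be their $\pi$-masses, $\theta_s$ points in them, and $P_s$ the corresponding spectral projectors of $\Sigma$.

By (S), $\|U^{\T}P_sU-\pi_sI\|_2\to0$. Thus $U$ is within $o(1)$ of $\sum_s\sqrt{\pi_s}V_s$, where $V_s$ is the polar factor of $P_sU$ and terms with $\pi_s=0$ are omitted. An orthogonal matrix within $o(1)$ of the identity maps this frame onto $U$. Replace $\Sigma$ by the conjugate of $\sum_s\theta_sP_s$ under that matrix, keeping $Z$ and $U$. The matrices \eqref{eq:six} and the signal coordinates change by $O(\eta)$ w.h.p., uniformly over frames.

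Rounding $\theta$ to $\theta_s$ in \eqref{eq:K} changes $\cK$ by $O(\eta)$. After rounding, $\phi$ and $\psi$ may be replaced by their root mean squares on each interval. Since $\eta$ is arbitrary, we may assume from now on that
\begin{equation}\label{eq:step}
\Sigma_i=\sum_s\theta_{is}P_{is},\qquad
U_i=\sum_s\sqrt{\pi_{is}}\,V_{is},\qquad
\frac{\operatorname{rank}P_{is}}{q}\to c_i\nu_{is}>0,
\end{equation}
where $V_{is}$ is a frame in the range of $P_{is}$. By adding columns with $r_j=0$ to these frames, we may also assume $J\ge k$.

\subsection{The Outer Bound}
We use Gordon's theorem \cite{gor,toh} in the following form. Let $N\in\bbR^{n\times q}$, $g\in\bbR^q$ and $h\in\bbR^n$ be independent and standard Gaussian, and let $\mathcal D\subset\bbR^n\times\bbR^q$ be compact. Then
\begin{equation}\label{eq:gordon}
\bbP\big(\exists(\xi,t)\in\mathcal D:\ N^{\T}\xi=t\big)
\le2\,\bbP\big(\exists(\xi,t)\in\mathcal D:\ \big|t-|\xi|g\big|\le|h^{\T}\xi|\big).
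\end{equation}
This is the min--max comparison for $\min_{\mathcal D}\max_{|y|=1}y^{\T}(N^{\T}\xi-t)$, in the direction that needs no convexity.

\begin{proof}[Proof of Theorem~\ref{thm:limit}{\rm(i)}]
Write $x_i=\sum_s(V_{is}y_{is}+x_{is}^\perp)$, where $x_{is}^\perp$ lies in the range of $P_{is}$ and is orthogonal to $V_{is}$. Put
\begin{gather*}
\xi_i^0=\sum_s\sqrt{\theta_{is}}V_{is}y_{is},\qquad
\xi_i=\sum_s\sqrt{\theta_{is}}\,x_{is}^\perp,\\
\varepsilon_i(x_i)=\sum_s\sqrt{c_i\nu_{is}\theta_{is}}\,|x_{is}^\perp| .
\end{gather*}
Taking $\phi_s=|y_{is}|/\sqrt{\pi_{is}}$ and $\psi_s=|x_{is}^\perp|/\sqrt{\nu_{is}}$ shows that $(|b_i|,\sigma_i,\varepsilon_i(x_i))\in\cK_i$. Let $\mathcal T(x_1,x_2)$ be the set of $(v_1,v_2,w)$ allowed by configurations with these triples and with the actual value of $\gamma$. By stability it depends continuously on $(x_1,x_2)$.

The training features are
\begin{equation}\label{eq:train}
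T_i=S_i^{\T}x_i/\sqrt q=(Z_i^{\T}\xi_i^0+N_i^{\T}\xi_i)/\sqrt q,
\end{equation}
where $N_i$ is the restriction of $Z_i$ to the orthogonal complement of the $V_{is}$. The matrices $N_1,N_2$ are standard Gaussian. They are independent of each other and of all $Z_i^{\T}V_{is}$. For a suitable constant $K$, w.h.p.\ $|T_i|\le K$ for all unit $x_i$.

Call $(x_1,x_2,T_1,T_2)$ bad if $|T_i|\le K$ and $(|T_1|^2,|T_2|^2,\ip{T_1}{T_2})$ is at distance at least $\delta$ from $\mathcal T(x_1,x_2)$. The bad set is compact. Apply \eqref{eq:gordon} to $N_1$ conditionally on everything else, and then in the same way to $N_2$. The probability that a bad point satisfies \eqref{eq:train} is at most four times the probability that a bad point satisfies
\[
|T_i-F_i|\le|h_i^{\T}\xi_i|/\sqrt q,\qquad F_i=(Z_i^{\T}\xi_i^0+|\xi_i|g_i)/\sqrt q,\qquad i=1,2 .
\]
These $F_i$ involve only $o(q)$ Gaussian vectors in $\bbR^q$. Hence $|F_i|^2-\sigma_i^2\to0$ and $\ip{F_1}{F_2}-\gamma\to0$, uniformly in $x_1,x_2$. Cauchy--Schwarz in each eigenspace gives $|h_i^{\T}\xi_i|/\sqrt q\le\varepsilon_i(x_i)+o(1)$, again uniformly. By stability, w.h.p.\ no such point is bad.
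\end{proof}

\subsection{The Inner Bound}

\begin{lemma}\label{lem:tree}
For $\alpha$ in a finite alphabet, let $N_\alpha\in\bbR^{n_\alpha\times q}$ be independent standard Gaussian matrices with $n_\alpha/q\to c_\alpha>0$. Let $E_\emptyset\in\bbO^{q\times d}$ be independent of them, with $d=o(q)$, and fix $L$. There are mutually orthogonal frames $E_\sw\in\bbO^{q\times d}$, indexed by words of length at most $L+1$, and for each $\alpha$ mutually orthogonal frames $H_{\alpha,\sw}\in\bbO^{n_\alpha\times d}$, indexed by words of length at most $L$, such that
\[
\big\|N_\alpha^{\T}H_{\alpha,\sw}/\sqrt q-\sqrt{c_\alpha}\,E_\sw-E_{\alpha\sw}\big\|_2\to0 .
\]
\end{lemma}

\begin{proof}
Treat the pairs $(\alpha,\sw)$ in order of increasing length of $\sw$. Let $P$ project onto the complement of the earlier frames $H_{\alpha,\sw'}$, and let $Q$ project onto the complement of the corresponding $E_{\sw'}$. Reveal $N_\alpha E_\sw$, let $H_{\alpha,\sw}$ be the polar factor of $PN_\alpha E_\sw$, and then reveal $N_\alpha^{\T}H_{\alpha,\sw}$.

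Given the earlier steps, $PN_\alpha Q$ is standard Gaussian between the ranges of $Q$ and $P$, both of codimension $o(q)$. By construction $PN_\alpha(I-Q)=0$. Therefore
\[
N_\alpha^{\T}H_{\alpha,\sw}=E_\sw(E_\sw^{\T}N_\alpha^{\T}PN_\alpha E_\sw)^{1/2}+(Q-E_\sw E_\sw^{\T})N_\alpha^{\T}H_{\alpha,\sw}.
\]
The square root is $\sqrt{n_\alpha}(I+o(1))$. The last term is a fresh Gaussian matrix with $d$ columns in a subspace of codimension $o(q)$. Its projection onto all frames $E_{\sw'}$ built so far has norm $o(\sqrt q)$, and the remainder has singular values $\sqrt q(1+o(1))$. Let $E_{\alpha\sw}$ be the polar factor of the remainder.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}{\rm(ii)}]
Fix a configuration for $p_j$, and suppress $j$. Changing the sign of the second feature if necessary, and then decreasing $\beta_1$ and the $\varepsilon_i$, we may assume that
\[
\gamma=r_j\beta_1\beta_2,\qquad T_i=F_i+\varepsilon_iy_i,\qquad|y_i|=1.
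\]
Write $y_i=M_{i1}F_1+M_{i2}F_2+\zeta_i$ with $\zeta_i\perp F_1,F_2$. After changing $y_i$ by $O(\eta)$, we may assume $|\zeta_i|\ge\eta$, where $\eta>0$ is small.

\emph{Deterministic part.} In view $i$, take $\phi,\psi$ from \eqref{eq:K}. Let $\beta_i$ and $\varepsilon_i$ be the fractions $\kappa,\kappa'\in[0,1]$ of their upper bounds there. Choose further frames $V'_{is}$, with $k$ columns, in the range of $P_{is}$ and orthogonal to $V_{is}$. Put $m_{is}=\kappa'\psi_s\sqrt{\nu_{is}}$, $\omega_i^2=\sum_s\theta_{is}m_{is}^2$, and
\[
d_i=\sum_s\Big(\kappa\phi_s\sqrt{\pi_{is}}\,V_{is}
+\sqrt{(1-\kappa^2)\phi_s^2\pi_{is}+(1-\kappa'^2)\psi_s^2\nu_{is}}\;V'_{is}\Big)e_j .
\]
The features with weights $d_1,d_2$ have population variances $\sigma_i^2-\omega_i^2$ and covariance $\gamma$. They are independent for different $j$.

Give column $j$ its own coordinate block $\bbR^4\subset\bbR^{4k}$. In it, choose $D_1,D_2$ with this covariance as Gram matrix, and place isometric copies of $\zeta_1,\zeta_2$ orthogonally to them. Using extra randomness, we can write $S_i^{\T}d_i=GD_i$ for all $i$ and $j$, with one standard Gaussian $G\in\bbR^{q\times4k}$.

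Let $N_{(i,s)}$ be the restriction of $Z_i$ to the part of the range of $P_{is}$ orthogonal to $V_{is}$ and $V'_{is}$. These matrices are independent of each other and of $G$. Apply Lemma~\ref{lem:tree} to them, with $E_\emptyset$ the polar factor of $G$.

\emph{A contraction.} Consider finitely supported functions $y$ from words to the $j$th block $\bbR^4$. Regard $D_i$ and $\zeta_i$ as supported on the empty word. Let $\mathsf L_\alpha$ be the isometry that prefixes the letter $\alpha$, and define
\[
F_i(y)=D_i+\sum_s\sqrt{\theta_{is}}\,m_{is}\mathsf L_{(i,s)}y_i,\qquad
\Phi_i(y)=M_{i1}F_1(y)+M_{i2}F_2(y)+\zeta_i
\]
for pairs $y=(y_1,y_2)$ of unit vectors. The vectors $F_1(y),F_2(y),\Phi_1(y),\Phi_2(y)$ have the same Gram matrix as $F_1,F_2,y_1,y_2$ in the original configuration. In particular $|\Phi_i(y)|=1$, which gives $\sum_hM_{ih}^2\omega_h^2\le1-\eta^2$. Moreover,
\[
|\Phi_i(y)-\Phi_i(y')|^2=\sum_hM_{ih}^2\omega_h^2|y_h-y'_h|^2 .
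\]
Start from unit vectors on the empty word and iterate $L$ times. We obtain $y$, supported on words of length at most $L$, with $|\Phi_i(y)-y_i|\le2(1-\eta^2)^{L/2}$. Fix $L$, independently of $j$ and $q$, so that this is at most $\eta$.

\emph{The weights.} Let the $j$th column of $X_i$ be
\[
x_i=d_i+\sum_sm_{is}\sum_\sw H_{(i,s),\sw}\,y_i(\sw).
\]
These are unit vectors, and different columns are orthogonal within every eigenspace. Thus $X_i\in\bbO^{n_i\times k}$, and the three population matrices in \eqref{eq:six} are exactly the required diagonal matrices.

Since $\sum_sm_{is}\sqrt{\theta_{is}c_i\nu_{is}}=\varepsilon_i$, Lemma~\ref{lem:tree} shows that $S_i^{\T}x_i/\sqrt q$ is approximately the image of $F_i(y)+\varepsilon_iy_i$ under the isometry $z\mapsto\sum_\sw E_\sw z(\sw)$. Different columns use orthogonal blocks of $\bbR^{4k}$, so the matrix of all errors has spectral norm $o(1)$. The three training matrices are therefore within $O(\eta)+o(1)$ of their targets.
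\end{proof}

\section{Recovery Thresholds}\label{sec:thresholds}

\subsection{Geometry of Configurations}
The \emph{correlation} of a configuration is $w/\sqrt{v_1v_2}$.

\begin{lemma}\label{lem:geom}
The following hold for configurations at level $r$.
\begin{itemize}
\item[(a)] $|T_1-tT_2|\ge(1-\sqrt{c_1+c_2})\,|F_1-tF_2|$ for all $t\ge0$.
\item[(b)] If $\gamma\le0$ or $r\le\rc$, the correlation is at most $\rho_+$, with equality only if $\beta_1=\beta_2=0$. Some $p(0)\in\cP(0)$ has correlation $\rho_+$.
\item[(c)] If $r>\rc$, there are $p(s)\in\cP(r)$, for small $s>0$, with $p(s)=p(0)+O(s)$ and correlation at least $\rho_++\kappa s$, where $\kappa>0$.
\item[(d)] If $\gamma<0$ or $0<\gamma<r\beta_1\beta_2$, another configuration at level $r$ has the same $v_1,v_2$ and a larger $w$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $|F_1-tF_2|^2\ge(\sigma_1^2-\beta_1^2)+t^2(\sigma_2^2-\beta_2^2)$. By \eqref{eq:CS} and Cauchy--Schwarz, $\varepsilon_1+t\varepsilon_2\le\sqrt{c_1+c_2}\,|F_1-tF_2|$.

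(b) Put $\alpha_i=\arcsin\sqrt{c_i}$. Then $\alpha_1+\alpha_2<\pi/2$, $\rho_+=\sin(\alpha_1+\alpha_2)$, and $\rc^2=\tan\alpha_1\tan\alpha_2$. Let $\bar\beta_i=\beta_i/\sigma_i$, and define $\delta_i\in[0,\alpha_i]$ by $\sin^2(\alpha_i-\delta_i)=c_i(1-\bar\beta_i^2)$. By \eqref{eq:CS}, the angle between $T_i$ and $F_i$ is at most $\alpha_i-\delta_i$. Hence
\begin{equation}\label{eq:angle}
\angle(T_1,T_2)\ge\frac\pi2-\alpha_1-\alpha_2+\delta_1+\delta_2-\arcsin\frac{\gamma}{\sigma_1\sigma_2}.
\end{equation}
This settles the case $\gamma\le0$.

If $\gamma>0$, both $\delta_i$ are positive. The identity $c_i\bar\beta_i^2=\sin\delta_i\sin(2\alpha_i-\delta_i)$ gives
\[
\bar\beta_i^2\tan\alpha_i=2\sin^2\delta_i\,(\cot\delta_i-\cot2\alpha_i).
\]
The arithmetic--geometric mean inequality now yields
\[
\rc\bar\beta_1\bar\beta_2\le\sin(\delta_1+\delta_2)-\sin\delta_1\sin\delta_2(\cot2\alpha_1+\cot2\alpha_2)<\sin(\delta_1+\delta_2),
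\]
because $2\alpha_1+2\alpha_2<\pi$. This proves the inequality in (b) and its equality condition.

Conversely, take $\phi=\sigma_i\bar\beta_i\theta^{-1/2}$ and $\psi=\sigma_i(1-\bar\beta_i^2)^{1/2}\theta^{-1/2}$, with $\sigma_i$ fixed by the normalization in \eqref{eq:K}. This attains equality in \eqref{eq:CS}. For small $\bar\beta_i$, a planar configuration with $T_i$ tangent to its disc attains equality in \eqref{eq:angle}. The choice $\bar\beta_i=0$ gives $p(0)$.

(c) In the same configuration take $\bar\beta_i^2=s/\tan\alpha_i$ and $\gamma=r\beta_1\beta_2$. Then $\delta_1+\delta_2=s+O(s^2)$, while $\gamma/(\sigma_1\sigma_2)=sr/\rc$.

(d) If $\gamma<0$, keep all lengths and the angles $\angle(T_i,F_i)\le\alpha_i$. Place the four vectors in a plane, with $F_1\perp F_2$ and with $T_1,T_2$ between them. This strictly decreases $\angle(T_1,T_2)$.

If $0<\gamma<r\beta_1\beta_2$, then $T_1$ is not a positive multiple of $T_2$, by (a). Rotate the pair $(F_2,T_2)$ slightly, so that $T_2$ moves towards $T_1$.
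\end{proof}

\subsection{The Strongest Component}

\begin{theorem}\label{thm:first}
Assume {\rm(G)}, and let $(X_1,X_2)$ be a near-maximizer of OCCA.
\begin{itemize}
\item[(i)] If $r_1\le\rc$, then $\widehat f(X_1,X_2)\to\rho_+$ and $f(X_1,X_2)\to0$, whatever the matrices $\Sigma_i\succ0$.
\item[(ii)] If {\rm(S)} holds, the signal is fixed and $r_1>\rc$, then $f(X_1,X_2)$ exceeds a positive constant w.h.p.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We apply Theorem~\ref{thm:limit} to the white data $Z_i$. Part (ii), with $2k-1$ copies of $p(0)$, gives weights $\widetilde X_i$ whose three training matrices are asymptotically scalar, with correlation $\rho_+$.

Let $G_i=\widetilde X_i^{\T}\Sigma_i^{-1}\widetilde X_i$. Choose a basis in which $G_1=I$ and $G_2=\diag(t_1,\dots,t_{2k-1})$, with nondecreasing $t_j$. For each $j<k$, some unit combination of basis vectors $j$ and $2k-j$ has $G_2$-value $t_k$. Together with basis vector $k$, these form a matrix $H$ with $H^{\T}G_1H=I_k$ and $H^{\T}G_2H=t_kI_k$. Up to scale, the weights $\Sigma_i^{-1/2}\widetilde X_iH$ are feasible for OCCA. Thus $\max\widehat f\ge\rho_+-o(1)$.

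Next, multiply the two features of a white configuration at level $\rc$ by $s_1,s_2\ge0$, with $s_1^2+s_2^2=1$. On the resulting compact set of profiles, $v_1+v_2$ is bounded below. By Lemma~\ref{lem:geom}(b), $\rho_+(v_1+v_2)-2w$ is nonnegative there, and it vanishes only where $\gamma=0$. So for every $\delta>0$ there is $K$ with
\[
|\gamma|\le\delta(v_1+v_2)+K\big(\rho_+(v_1+v_2)-2w\big).
\]
By Theorem~\ref{thm:limit}(i) and homogeneity, both inequalities hold for all pairs of weight vectors, up to $o(1)(v_1+v_2)$.

Rescale $X_1,X_2$ so that both training variances have trace one, and sum over columns. The first inequality gives $\widehat f\le\rho_++o(1)$. The second then gives $|\tr(X_1^{\T}\Sigma_{12}X_2)|\le2\delta+o(1)$. The population traces are bounded below, since $\|Z_i\|_2=O(\sqrt q)$ w.h.p. Hence $f\to0$.

(ii) In \eqref{eq:limit} take $p_1=p(s)$ from Lemma~\ref{lem:geom}(c), and $p_j=p(0)$ for $j>1$. By Lagrange's identity, the denominator is $\sum_j\sqrt{v_{1j}v_{2j}}+O(s^2)$. Thus $\rho_*>\rho_+$. At a maximizer, every $\gamma_j$ is nonnegative by Lemma~\ref{lem:geom}(d), and some $\gamma_j$ is positive by Lemma~\ref{lem:geom}(b). The maximizers form a compact set, so Theorem~\ref{thm:limit}(iii) finishes the proof.
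\end{proof}

\subsection{The Weaker Components}
For the rest of this section the views are white. Population CCA and population OCCA then coincide, so any difference between their sample versions is a statistical effect of the constraint.

At a maximizer of \eqref{eq:limit}, put
\begin{equation}\label{eq:ab}
a=\frac{\sum_jw_j}{\sum_jv_{1j}},\qquad b=\frac{\sum_jw_j}{\sum_jv_{2j}},\qquad\text{so that }ab=\rho_*^2\le1.
\end{equation}
For any choice of profiles, $\sum_j(2w_j-av_{1j}-bv_{2j})\le0$, with equality at this maximizer. Its $j$th profile therefore maximizes
\[
\ell=2\ip{T_1}{T_2}-a|T_1|^2-b|T_2|^2
\]
over $\cP(r_j)$. The components interact only through the two numbers $a$ and $b$.

\begin{lemma}\label{lem:discs}
Let $a,b>0$ and $ab\le1$. Over the two discs $|T_i-e_i|\le\sqrt{c_i}$ in $\bbR^2$, the function $\ell$ has a unique maximizer $(T_1^0,T_2^0)$. It lies on both circles, and
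\begin{equation}\label{eq:stat}
T_2^0-aT_1^0=\mu_1(T_1^0-e_1),\qquad T_1^0-bT_2^0=\mu_2(T_2^0-e_2)
\end{equation}
with $\mu_1,\mu_2>0$. The number
\begin{equation}\label{eq:tau}
\tau(a,b)=\Big(\frac{c_1c_2}{\ip{T_1^0}{e_2}\ip{T_2^0}{e_1}}\Big)^{1/2}
\end{equation}
is positive and continuous in $(a,b)$. Every configuration that maximizes $\ell$ at level $r$ satisfies
\begin{equation}\label{eq:dich}
\begin{aligned}
\text{either}\quad&r\le\tau(a,b)\ \text{ and }\ \beta_1=\beta_2=0,\\
\text{or}\quad&r\ge\tau(a,b)\ \text{ and }\ \gamma=r\beta_1\beta_2>0 .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu_1,\mu_2\ge0$ satisfy $\Delta=(\mu_1+a)(\mu_2+b)-1>0$. The Lagrangian
\[
\ell+\sum_i\mu_i\big(c_i(1-\beta_i^2)-|T_i-F_i|^2\big)
\]
is strictly concave in $(T_1,T_2)$. Its unconstrained maximizer is
\begin{equation}\label{eq:T}
T_1=\frac{(\mu_2+b)\mu_1F_1+\mu_2F_2}{\Delta},\qquad
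T_2=\frac{\mu_1F_1+(\mu_1+a)\mu_2F_2}{\Delta}.
\end{equation}
Every configuration therefore satisfies
\begin{equation}\label{eq:dual}
\ell\le\Lambda(\mu)-\mu_1c_1\beta_1^2-\mu_2c_2\beta_2^2+\frac{2\mu_1\mu_2}{\Delta}\gamma,
\end{equation}
where
\[
\Lambda(\mu)=\sum_i\mu_i(c_i-1)+\frac{\mu_1^2(\mu_2+b)+\mu_2^2(\mu_1+a)}{\Delta}.
\]

We first find $\mu_1,\mu_2>0$ for which \eqref{eq:T}, with $F_i=e_i$, lies on both circles. Suppose $ab<1$. Then $\Lambda\to\infty$ as $\Delta\to0$ with $\mu$ bounded. Testing $T_i=e_i$ shows that $\Lambda\ge\sum_i\mu_ic_i-a-b$. So $\Lambda$ has a minimizer. At it, $\partial\Lambda/\partial\mu_i=c_i-|T_i-e_i|^2\ge0$, with equality if $\mu_i>0$. If some $\mu_i$ vanished, $T_1$ would be a positive multiple of $T_2$, contrary to Lemma~\ref{lem:geom}(a).

If $ab=1$, put $u=(\sqrt b\,e_2-\sqrt a\,e_1)/\sqrt{a+b}$ and $d=\sqrt{a+b}-\sqrt{ac_1}-\sqrt{bc_2}>0$. Then
\[
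T_1=e_1+\sqrt{c_1}\,u,\quad T_2=e_2-\sqrt{c_2}\,u,\quad \mu_1=d\sqrt{a/c_1},\quad\mu_2=d\sqrt{b/c_2}
\]
satisfy \eqref{eq:stat}.

In either case, strict concavity shows that this point is the unique maximizer over the discs, with value $\Lambda(\mu)$. Uniqueness gives continuity. By \eqref{eq:T}, $\tau=\Delta\sqrt{c_1c_2/(\mu_1\mu_2)}$.

A maximizer at level $r$ has $\ell\ge\Lambda(\mu)$. If $(\beta_1,\beta_2)\ne0$, then \eqref{eq:dual} forces $\gamma>0$ and $\gamma\ge\tau\beta_1\beta_2$. Thus $r\ge\tau$, and Lemma~\ref{lem:geom}(d) gives $\gamma=r\beta_1\beta_2$.

It remains to exclude $\beta_1=\beta_2=0$ when $r>\tau$. Take $\beta_i^2=s/(\mu_ic_i)$, $\gamma=r\beta_1\beta_2$, and
\[
F_1=e_1,\qquad F_2=\gamma e_1+\sqrt{1-\gamma^2}\,e_2,\qquad T_i=F_i+\sqrt{1-\beta_i^2}\,(T_i^0-e_i).
\]
Both constraints are tight, and $(T_1,T_2)$ is within $O(s)$ of \eqref{eq:T}. So \eqref{eq:dual} is attained up to $O(s^2)$, and $\ell=\Lambda(\mu)+2s(r/\tau-1)+O(s^2)$. For small $s$ this exceeds $\Lambda(\mu)$.
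\end{proof}

Let $\tau_-$ and $\tau_+$ be the smallest and largest values of $\tau(a,b)$ over the maximizers of \eqref{eq:limit}. They coincide whenever the pair \eqref{eq:ab} is unique. Say that component $j\le J$ is \emph{missed} if, in both views, the projection of $U_ie_j$ onto the column space of $X_i$ tends to zero. Say that it is \emph{recovered} if both projections are w.h.p.\ longer than a positive constant.

\begin{theorem}\label{thm:weak}
Assume {\rm(G)}, white views and a fixed signal. Every near-maximizer of OCCA misses the components with $r_j<\tau_-$ and recovers those with $r_j>\max(\tau_+,r_{k+1})$. For CCA the same holds with $\rc$ in place of $\tau_\pm$.
\end{theorem}

\begin{proof}
Apply the triangular rotation. By Theorem~\ref{thm:limit} and compactness, it suffices to consider limit points of the column profiles and signal coordinates. Such a point is a maximizer of \eqref{eq:limit}, with $\beta_i=|b_i|$ in each column. Thus \eqref{eq:dich} applies to column $h$ at level $r_h$.

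In the first alternative, $b_1=b_2=0$. In the second, $r_h\ge\tau_-$ and
\[
\sum_{l\ge h}r_lb_{1l}b_{2l}=r_h|b_1||b_2|>0 .
\]
Then $b_1$ and $b_2$ are nonzero and supported on $\{l\ge h:r_l=r_h\}$. In neither case does the column involve a component with $r_j<\tau_-$.

Now let $r_j>\max(\tau_+,r_{k+1})$. Reorder equal correlations beforehand so that $r_j>r_{j+1}$, which keeps $j\le k$. Column $j$ falls under the second alternative, so its signal coordinates are nonzero multiples of $e_j$.

For CCA, the objective is the mean of the correlations of the $k$ column pairs, also after the triangular rotation. By parts (i) and (ii) of Theorem~\ref{thm:limit}, each normalized pair asymptotically maximizes the correlation over $\cP(r_j)$. Lemma~\ref{lem:geom}(b)--(d) gives \eqref{eq:dich} with $\rc$ in place of $\tau$. The CCA weights have bounded condition number w.h.p., because the $C_{ii}$ do. The same argument therefore applies.
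\end{proof}

\begin{remark}
At a maximizer of OCCA, the first-order condition in the first view has the form $C_{12}X_2=\widehat aC_{11}X_1+X_1M$. Here $M$ is symmetric and $\widehat a$ is the sample version of $a$. Multiplying by $X_1^{\T}$ and taking traces gives $\tr M=0$. In an eigenbasis of $M$, the columns thus solve ridge regressions whose penalties sum to zero. This is why the threshold can move in either direction.
\end{remark}

\subsection{Two Explicit Regimes}
Both corollaries concern the deterministic thresholds $\tau_\pm$ of Theorem~\ref{thm:weak}.

\begin{corollary}\label{cor:strong}
For every $\eta>0$ there is $\delta>0$, depending only on $\eta,c_1,c_2$, such that
\[
\frac{r_1+\dots+r_k}{k}\ge1-\delta\quad\Longrightarrow\quad\big|\tau_\pm-(4c_1c_2)^{1/4}\big|\le\eta .
\]
\end{corollary}

\begin{proof}
Taking $\beta_i=1$ in every column shows that $\rho_*\ge1-\delta$. At a maximizer, put $t^2=\sum_jv_{1j}/\sum_jv_{2j}$. Since $|F_i|=1$ and $|T_i|\le2$, Lemma~\ref{lem:geom}(a) gives
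\[
k(1-\sqrt{c_1+c_2})^2(1-t)^2\le\sum_j|T_{1j}-tT_{2j}|^2=2(1-\rho_*)\sum_jv_{1j}\le8k\delta .
\]
So $(a,b)=(\rho_*/t,\rho_*t)\to(1,1)$ as $\delta\to0$, uniformly in $k$. At $(1,1)$, the explicit solution in the proof of Lemma~\ref{lem:discs} has $\ip{T_1^0}{e_2}=\sqrt{c_1/2}$ and $\ip{T_2^0}{e_1}=\sqrt{c_2/2}$.
\end{proof}

For large $k$, the hypothesis leaves $r_k$ free. The ratio of the limiting threshold to $\rc$ is $(4(1-c_1)(1-c_2))^{1/4}$, which tends to zero as $c_1\to1$. The limiting threshold is always $\sqrt2$ times the information-theoretic threshold found in \cite{dhl} for a single signal.

\begin{example}
Suppose that $r_1,\dots,r_{k-1}$ are close enough to one and that $k$ is large enough. For $(c_1,c_2)=(0.95,0.01)$, we have $\rc\approx0.66$ and $(4c_1c_2)^{1/4}\approx0.44$. A last component with $r_k=0.5$ is recovered by OCCA and missed by CCA. For $c_1=c_2=0.1$ the two numbers are about $0.33$ and $0.45$. A last component with $r_k=0.4$ is then recovered by CCA and missed by OCCA.
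\end{example}

The gain does not require nearly perfect correlations. The next result treats a small second view, as in multi-label learning.

\begin{corollary}\label{cor:small}
Fix $c_1=c\in(0,1)$ and let $r_1=\dots=r_{k-1}=r_0\in(0,1)$. Put
\[
a_0=\Big(r_0^2+\frac{c(1-r_0^2)}{1-c}\Big)^{1/2},\qquad b_0=\frac{c+(1-c)r_0^2}{a_0},\qquad z=\Big(\frac{c}{1+a_0^2}\Big)^{1/2}.
\]
As $k\to\infty$ and $c_2\to0$,
\[
\Big(\frac{\tau_\pm}{\rc}\Big)^4\to\big(1+(1-2c)r_0^2\big)\Big(1+\Big(\frac{z-b_0}{1-a_0z}\Big)^2\Big).
\]
The limit exceeds one for $c\le1/2$, and it tends to $1-r_0^2$ as $c\to1$.
\end{corollary}

\begin{proof}
Configurations make sense for $c_2=0$, where $T_2=F_2$, and they vary continuously with $c_2$. Let $\rho_0$ be the largest correlation at level $r_0$ for $c_2=0$. Then $\rho_*\to\rho_0$, by Cauchy--Schwarz in one direction and by using $k-1$ copies of a maximizer in the other.

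Let $(a,b)$ be a limit point of \eqref{eq:ab}. The $k$ values of $\ell$ are bounded and sum to zero, and the first $k-1$ are equal. A limit of the first profile therefore has $2w=av_1+bv_2$, with $ab=\rho_0^2$. It follows that this profile has correlation $\rho_0$ and that $a=w/v_1$.

Consequently this configuration, with $s=a$, minimizes $|sT_1-F_2|$ over $s\ge0$ and all configurations. The minimum is $(1-\rho_0^2)^{1/2}$. With $x=s\beta_1$ and $y=s(1-\beta_1^2)^{1/2}$, the least value for given $x,y$ is
\[
\big(1-r_0^2+(x-r_0)^2+y^2\big)^{1/2}-\sqrt c\,y .
\]
Its unique minimizer is $x=r_0$, $y^2=c(1-r_0^2)/(1-c)$, and its squared minimum is $(1-c)(1-r_0^2)$. Hence $(a,b)=(a_0,b_0)$.

In the disc problem, $T_2^0\to e_2$. The point $T_1^0$ tends to the point of its disc nearest to $e_2/a_0$, which is $(1-a_0z)e_1+ze_2$. The unit vectors $y_i=(T_i^0-e_i)/\sqrt{c_i}$ therefore tend to the directions of $e_2-a_0e_1$ and, by \eqref{eq:stat}, of $(1-a_0z)e_1+(z-b_0)e_2$. By \eqref{eq:tau},
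\[
(\tau/\rc)^4=\frac{(1-c_1)(1-c_2)}{\ip{y_1}{e_2}^2\ip{y_2}{e_1}^2}.
\]
The formula follows from $(1-c)(1+a_0^2)=1+(1-2c)r_0^2$.

The first factor exceeds one for $c<1/2$. At $c=1/2$ the product is $1+r_0^4$. Finally, $1-a_0z\ge(1-c)/2$ and $0\le1-a_0b_0\le1-c$, so $|z-b_0|/(1-a_0z)\le3/a_0$. This tends to zero as $c\to1$.
\end{proof}

\section{Nearly as Many Features as Samples}\label{sec:peak}

We now leave model (G) and allow $k$ to be proportional to the dimension. Let $S_1=S\in\bbR^{n\times q}$ be standard Gaussian, with $n\le q$. The second view consists of $k$ responses,
\[
S_2^{\T}=Y=S^{\T}B+\varsigma N\in\bbR^{q\times k}.
\]
Here $\varsigma>0$ is fixed, and $\sqrt nB$ and $N$ are standard Gaussian, independent of each other and of $S$. Both methods extract $k$ features. The test correlation is computed given $B$, with $\Sigma_1=I$, $\Sigma_{12}=B$ and $\Sigma_2=B^{\T}B+\varsigma^2I$.

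\begin{theorem}\label{thm:peak}
There are $\kappa,K>0$, depending only on $\varsigma$, with the following property. Suppose that $k\to\infty$ and $d=q-n+k\le\kappa n$. Any global maximizer of OCCA, selected using the data alone, satisfies w.h.p.
\[
K^{-1}\sqrt{d/n}\le f(X_1,X_2)\le K\sqrt{d/n}.
\]
The CCA solution has $f=O_P\big(\sqrt{(q-n+1)/n}\big)$.
\end{theorem}

\begin{proof}
The symbols $\lesssim$ and $\asymp$ hide constants that depend on $\varsigma$. Bounds hold w.h.p.\ unless stated otherwise.

\emph{Singular values.} Let $s_1\le\dots\le s_n$ be the singular values of $S$, and put $e=q-n$. Szarek \cite{sza} proved that the $j$th smallest singular value of a standard Gaussian $q\times q$ matrix lies between absolute multiples of $j/\sqrt q$, except with probability $C\exp(-cj^2)$. Rudelson and Vershynin \cite{rv} proved that
\[
\bbP\big(s_1\le t(\sqrt q-\sqrt{n-1})\big)\le(Ct)^{e+1}+\exp(-cq).
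\]
Complete $S$ to a square Gaussian matrix and use interlacing. Together with the second bound when $e\ge k$, this gives
\begin{equation}\label{eq:sv}
s_j\asymp(j+e)/\sqrt n\qquad\text{for all }k/4\le j\le n .
\end{equation}
Work in the singular bases of $S$. Given $S$, the rows $y_j$ of $Y$ are independent. For $j\le n$ they have law $N(0,(\varsigma^2+s_j^2/n)I_k)$, and otherwise $N(0,\varsigma^2I_k)$.

\emph{The scale of the solution.} Since $X_2$ is square, maximizing $\widehat f$ amounts to fitting $Y$ by $S^{\T}W$, where $W=tX_1X_2^{\T}$ and $t\ge0$. With the best $t$, the matrix $W$, whose rows we call $w_j$, minimizes
\[
\mathcal E(W)=\sum_{j\le n}|s_jw_j-y_j|^2
\]
among all matrices for which $W^{\T}W$ is scalar.

Let $W^0$ have rows $y_j/s_j$ for $j>d$ and zero rows otherwise. The usual Gaussian norm bound and \eqref{eq:sv} give
\[
\|W^0\|_2\lesssim\Big(\sum_{j>d}s_j^{-2}\Big)^{1/2}+\sqrt k/s_{d+1}\lesssim\sqrt{n/d}.
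\]
Fill its first $k$ rows with $(\|W^0\|_2^2I-W^{0\T}W^0)^{1/2}$. The result is feasible, so
\begin{equation}\label{eq:E}
\mathcal E(W)\le2\sum_{j\le d}|y_j|^2+2ks_k^2\|W^0\|_2^2\lesssim dk .
\end{equation}
Every row of $W$ has length at most $t$, and $\|W\|_F^2=kt^2$. Hence
\[
\frac{kt^2}2\le\sum_{j>k/2}|w_j|^2\le2\sum_{j>k/2}\frac{|y_j|^2}{s_j^2}+\frac{2\mathcal E(W)}{s_{\lceil k/2\rceil}^2}\lesssim\frac{kn}d .
\]
For the reverse bound, choose a large constant integer $L$, and then $\kappa\le1/L$. By \eqref{eq:E}, $\sum_{j\le Ld}|y_j|^2\ge4\max(\mathcal E(W),dk)$. Therefore
\[
s_{Ld}^2\,kt^2\ge\sum_{j\le Ld}s_j^2|w_j|^2\ge dk .
\]
We conclude that $t\asymp\sqrt{n/d}$.

\emph{The test covariance.} Given the data, the columns of $B$ are independent Gaussian vectors with covariance at most $I/n$, and $B$ has mean $(SS^{\T}+\varsigma^2nI)^{-1}SY$. For any function $W$ of the data, it follows that
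\begin{equation}\label{eq:post}
\tr(W^{\T}B)=\sum_{j\le n}\frac{\ip{y_j}{s_jw_j}}{s_j^2+\varsigma^2n}+O_P(\|W\|_F/\sqrt n).
\end{equation}
For OCCA the last term is $O_P(1)$. By \eqref{eq:E}, replacing $s_jw_j$ by $y_j$ changes the sum by $O(k\sqrt{d/n})$, and the new sum is $\asymp k$. If $\kappa$ is small, then $\tr(W^{\T}B)\asymp k$. Thus
\[
f=\frac{\tr(W^{\T}B)}{t\sqrt{k(\|B\|_F^2+\varsigma^2k)}}\asymp\frac1t\asymp\sqrt{d/n}.
\]

\emph{CCA.} Let $W^{\rm ls}$ be the least squares solution, with rows $y_j/s_j$. The CCA weights have $X_1=W^{\rm ls}M$, where $M$ whitens $S^{\T}W^{\rm ls}$ and $X_2$ whitens $Y$. For small $\kappa$, both $M$ and $X_2$ have bounded condition number. Scale them to spectral norm one and apply \eqref{eq:post} to $X_1X_2^{\T}$. The sum there is $O(k)$, so
\[
|f|\lesssim\sqrt k/\|W^{\rm ls}\|_F+O_P(1/\sqrt{nk}).
\]
Fix an integer $L'\ge1$ and keep only the first $\min(n,L'(e+1))$ rows of $W^{\rm ls}$. Szarek's upper bound gives $\|W^{\rm ls}\|_F^2\gtrsim kn/(L'(e+1))$, except with probability $C\exp(-cL'^2)+o(1)$. This proves the claim.
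\end{proof}

At $q=n$, the test correlation of OCCA therefore exceeds that of CCA by a factor of order at least $\sqrt k$. If $k$ is a small fixed fraction of $n$, it stays bounded away from zero.

\section{Conclusion}\label{sec:conclusion}

For two Gaussian views satisfying (G) and (S), OCCA separates in the limit into one small geometric problem for each canonical correlation, and these problems are coupled through two scalars. With a fixed signal, learning begins at the same threshold as for CCA. For white views, the threshold for the remaining components is given by \eqref{eq:tau}, and it can lie on either side of the CCA threshold. In the regimes that we solved explicitly, the large gains occur when one view has nearly as many features as there are samples. This agrees qualitatively with the experiments in \cite{zwbl}, although those data are not Gaussian.

We have not shown that the iteration of \cite{zwbl} reaches a global maximizer. Exact constants for $k$ proportional to $q$, and the extension to more than two views, also remain open.

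\begin{thebibliography}{99}

\bibitem{bhpz} Z.~Bao, J.~Hu, G.~Pan, and W.~Zhou.
Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case.
{\em Ann. Statist.}, 47:612--640, 2019.

\bibitem{bol} E.~Bolthausen.
An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model.
{\em Comm. Math. Phys.}, 325:333--366, 2014.

\bibitem{bg} A.~Bykhovskaya and V.~Gorin.
High-dimensional canonical correlation analysis.
arXiv:2306.16393.

\bibitem{ckz} M.-D.~Choi, D.~W.~Kribs, and K.~\.Zyczkowski.
Higher-rank numerical ranges and compression problems.
{\em Linear Algebra Appl.}, 418:828--839, 2006.

\bibitem{cg} J.~P.~Cunningham and Z.~Ghahramani.
Linear dimensionality reduction: survey, insights, and generalizations.
{\em J. Mach. Learn. Res.}, 16:2859--2900, 2015.

\bibitem{dhl} H.~Du, H.~Hu, and S.~Lepsveridze.
Optimal spectral algorithms for correlated two-view models in high dimensions.
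arXiv:2605.19364.

\bibitem{gs} M.~Gerhold and O.~M.~Shalit.
On the matrix range of random matrices.
{\em J. Operator Theory}, 85, 2021.

\bibitem{gor} Y.~Gordon.
Some inequalities for Gaussian processes and applications.
{\em Israel J. Math.}, 50:265--289, 1985.

\bibitem{hot} H.~Hotelling.
Relations between two sets of variates.
{\em Biometrika}, 28:321--377, 1936.

\bibitem{mz} A.~Montanari and K.~Zhou.
Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks.
arXiv:2206.06526.

\bibitem{ridge} Ridge canonical correlation analysis in high dimensions: optimality and tuning.
arXiv:2612.50207.

\bibitem{rv} M.~Rudelson and R.~Vershynin.
Smallest singular value of a random rectangular matrix.
{\em Comm. Pure Appl. Math.}, 62:1707--1739, 2009.

\bibitem{shu} K.~Shu.
The unbalanced Procrustes problem is NP-hard.
arXiv:2612.01913.

\bibitem{sza} S.~J.~Szarek.
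Condition numbers of random matrices.
{\em J. Complexity}, 7:131--149, 1991.

\bibitem{toh} C.~Thrampoulidis, S.~Oymak, and B.~Hassibi.
Regularized linear regression: a precise analysis of the estimation error.
In {\em Proceedings of the 28th Conference on Learning Theory}, pages 1683--1709, 2015.

\bibitem{vdn} D.~V.~Voiculescu, K.~J.~Dykema, and A.~Nica.
{\em Free Random Variables}.
American Mathematical Society, 1992.

\bibitem{wac} K.~W.~Wachter.
The limiting empirical measure of multiple discriminant ratios.
{\em Ann. Statist.}, 8:937--957, 1980.

\bibitem{zwbl} L.-H.~Zhang, L.~Wang, Z.~Bai, and R.-C.~Li.
A self-consistent-field iteration for orthogonal canonical correlation analysis.
{\em IEEE Trans. Pattern Anal. Mach. Intell.}, 44, 2022. arXiv:1909.11527.

\end{thebibliography}

\end{document}
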